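# The Optimal Order of Adaptive Energy Allocation Gains for Maximum Likelihood Estimation in Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constant factors, how much an $N$-step adaptive energy allocation can reduce the mean-squared error (MSE) of the maximum likelihood estimator of one complex parameter in a linear Gaussian model. For omniscient designs, which may use the true parameter, Rangarajan, Raich and Hero obtained about 1.65dB in two steps and reported more than 5dB in 50 steps. We prove that the optimal omniscient gain is $10\log_{10}(N/\log N)+O(1)$ dB under an average energy constraint and $5\log_{10}(N/\log N)+O(1)$ dB under a strict one. Designs that only decide when to stop a fixed amplitude schedule, including the earlier $N$-step design, gain at most $20\log_{10}\log N+O(1)$ dB. If the parameter is only known to lie in a disc or segment of radius $r$, the optimal worst-case MSE under the average constraint is of order $\min\{1,\ (\log N)/N+r^2\,\mathrm{SNR}\}$ relative to non-adaptive design. This corrects the earlier claim that omniscient performance can be approached on any bounded interval. For two or more complex parameters measured through orthonormal waveforms with a common amplitude, the gain is bounded in $N$.

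## 1 Introduction

A sensor with a limited energy budget can choose the strength of each probe after seeing the earlier returns. Rangarajan, Raich and Hero [1] showed that this freedom can lower the MSE of the maximum likelihood (ML) estimator in a linear Gaussian model. Their work leaves open whether the gain saturates as the number of steps $N$ grows, and how far their $N$-step design is from the best one. A further question is how much of the gain survives when the design cannot use the true parameter.

We answer these questions for a complex scalar parameter. Suppose it lies in a known disc or segment of radius $r$, and let $\mathrm{SNR}_0$ be the signal-to-noise ratio allowed by the average energy budget. Our main result, Theorem 5.2, is that the ML estimator satisfies

$$\inf_{N\text{-step designs}}\ \sup_\theta\ \mathrm{MSE}\times\mathrm{SNR}_0\ \asymp\ \min\Big\{1,\ \frac{\log N}{N}+r^2\,\mathrm{SNR}_0\Big\},$$

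uniformly in $N\ge2$, $r\geq 0$ and $\mathrm{SNR}_0>0$. The non-adaptive value is 1, and $r=0$ is the omniscient problem.

*Note:* Our constants are absolute but not optimized. We establish the optimal order in $N$ and do not claim a better numerical value at $N=50$.

### 1.1 Related Work - Energy Allocation

The two-step problem under a strict energy constraint was introduced in [2]. The report [1] (see also [3]) solves the omniscient two-step problem under an average constraint and evaluates an $N$-step thresholding design numerically. Its Theorem 7.1 asserts that omniscient performance can be approached by repeating the design at low energy with a guess in place of the parameter. We adopt the model and the device of a guess from [1]. Section 5.2 explains why that theorem needs a restriction on the quality of the guess.

Later work on allocating sensing effort, such as [4, 5], concerns sparse signals, where the purpose of adaptation is to locate the support. We know of no earlier unbounded gain, or converse for general $N$, in the problem of [1]. Table 1 compares the results.

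| Design class | Constraint | Earlier value of $\mathrm{MSE}\times\mathrm{SNR}_0$ [1] | This paper |
|---|---|---|---|
| Omniscient | average | $0.68$ for $N=2$ | $\asymp(\log N)/N$ |
| Omniscient, fixed schedule | average | below $0.32$ for $N=50$ (numerical) | $\ge c/\log^2N$ |
| Omniscient | strict | $0.93$ for $N=2$ | $\asymp\sqrt{(\log N)/N}$ |
| Parameter independent | average | claimed to approach the omniscient value | $\asymp\min\{1,(\log N)/N+r^2\mathrm{SNR}_0\}$ |

Table 1: Performance of the ML estimator of one complex parameter.

### 1.2 Related Work - Sequential Estimation and Controlled Walks

Information inequalities for sequential sampling go back to Wolfowitz [6]; see [7] for a recent treatment. Proposition 5.1 below is the van Trees inequality [8] written out for this model, and we claim no novelty for its method. Its bound vanishes in the omniscient case, so a different converse is needed there. The papers [9, 10] study how much data-dependent stopping can increase the risk, whereas we ask how much adaptation can decrease it.

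Our design takes steps proportional to the current distance from a target, as does Muller's walk on spheres [11]. Binder and Braverman [12] showed that this walk takes $O(\log^2(1/\epsilon))$ steps to reach precision $\epsilon$ in the plane. Here the steps must be Gaussian, their variances are charged to the budget, and their number has a hard limit. Control of step variances to concentrate a martingale near a point is studied in [13]. Our converse uses the classical logarithmic hitting estimates for planar Brownian motion, in the spirit of [14]. The role of dimension in Section 6 parallels Brown's connection between admissibility and recurrence [15].

Section 2 formulates the problem. Section 3 gives the new design and Section 4 the matching converse. Section 5 treats parameter independent designs and proves the main theorem. Section 6 considers vector parameters. The longer proofs are in the appendices.

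## 2 Problem Statement

Logarithms are natural unless a base is shown, and $\log_+x=\max(\log x,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. The indicator of an event $A$ is $I(A)$.

The observations are

$$\mathbf y_i=\mathbf H\mathbf x_i\,\theta+\mathbf n_i,\qquad i=1,\dots,N,\tag{1}$$

where $\theta\in\mathbb C$, the matrix $\mathbf H\neq0$ is known, and the $\mathbf n_i$ are independent $\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$ vectors. An *$N$-step design* chooses each $\mathbf x_i$, possibly zero, as a measurable function of $\mathbf y_1,\dots,\mathbf y_{i-1}$ and an independent random seed. Put

$$s_i=\frac{\|\mathbf H\mathbf x_i\|^2}{\sigma^2},\qquad t_i=\sum_{l\le i}s_l,\qquad T=t_N,\qquad Y_i=\sum_{l\le i}\frac{(\mathbf H\mathbf x_l)^H\mathbf y_l}{\sigma^2}.$$

Then

$$Y_i=\theta t_i+W_i,\qquad W_i=W_{i-1}+\sqrt{s_i}\,Z_i,\qquad W_0=0,\tag{2}$$

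where $Z_i\sim\mathcal{CN}(0,1)$ is independent of the past. We require $T>0$ almost surely. The ML estimator is $Y_N/T$, and

$$\mathrm{MSE}(\theta)=\mathbb E_\theta\big[|W_N|^2/T^2\big].$$

Let $\lambda_{\rm m}$ be the largest eigenvalue of $\mathbf H^H\mathbf H$ and $\mathbf v_{\rm m}$ a corresponding unit eigenvector. We have $s_i\le\lambda_{\rm m}\|\mathbf x_i\|^2/\sigma^2$, with equality if $\mathbf x_i\propto\mathbf v_{\rm m}$. Our designs use this shape, while our lower bounds allow any shape. For an energy budget $\mathcal E_0$, set $\mathrm{SNR}_0=\lambda_{\rm m}\mathcal E_0/\sigma^2$.

The designer knows that $\theta\in\Theta$, where $\Theta$ is a closed disc or line segment with center $\theta_g$ and radius (half-length) $r\ge0$. The design is *omniscient* when $r=0$. We consider two constraints.

- *Average:* $\mathbb E_\theta\sum_i\|\mathbf x_i\|^2\le\mathcal E_0$ for all $\theta\in\Theta$. This implies $\mathbb E_\theta T\le\mathrm{SNR}_0$.
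- *Strict:* $\sum_i\|\mathbf x_i\|^2\le\mathcal E_0$ always. This implies $T\le\mathrm{SNR}_0$.

Let $\mathcal G_N^{\rm av}(\Theta)$ and $\mathcal G_N^{\rm st}(\Theta)$ be the infima of $\mathrm{SNR}_0\sup_{\theta\in\Theta}\mathrm{MSE}(\theta)$ over $N$-step designs satisfying the respective constraints. Throughout,

$$\varepsilon_N=\sqrt{\frac{\log N}{N}},\qquad\kappa=r^2\,\mathrm{SNR}_0 .$$

As in [1], knowledge of $\Theta$ enters only through the design, and the estimator is always the unconstrained ML estimator $Y_N/T$. This restriction is essential for small $\kappa$, since the constant estimator $\theta_g$ has normalized error at most $\kappa$.

### 2.1 Non-adaptive and fixed-schedule strategies

Spending all the energy in one step gives $\mathrm{MSE}\times\mathrm{SNR}_0=1$. Hence

$$\mathcal G_N^{\rm av}(\Theta)\le\mathcal G_N^{\rm st}(\Theta)\le1.\tag{3}$$

A design has a *fixed schedule* if it transmits a predetermined sequence of vectors and adapts only the step at which it stops. Then $T$ takes at most $N$ values. The $N$-step designs analyzed in [1, eq. (46)] have this form for every choice of amplitudes and thresholds.

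## 3 Omniscient $N$-step Strategy with Unbounded Gain

### 3.1 Normalization

For $b>0$, the variables $s_i/b$, $t_i/b$ and $(Y_i-\theta_gt_i)/\sqrt b$ again satisfy (2), with parameter

$$\vartheta=\sqrt b\,(\theta-\theta_g).$$

We describe the design in these normalized variables and keep the names $s_i,t_i,T,Y_i$. When the design is run *at scale $b$*, it uses a total SNR of $bT$ and has

$$\mathrm{MSE}(\theta)=b^{-1}\,\mathbb E_\vartheta|Y_N/T-\vartheta|^2.\tag{4}$$

The motivation is as follows. Take $\vartheta=0$ and begin with a very small energy $e^{-L}$. If each later energy is $a|Y_{i-1}|^2$, then $\log|Y_i|^2$ is a random walk with step variance of order $a$. Its drift is negligible when $a$ is a small multiple of $1/\log N$. We stop once $|Y_i|\ll t_i$. This takes about $L^2/a$ steps, and the chance that the energy first grows to order one is about $1/L$. The choice $L\asymp\sqrt{aN}$ should therefore make both the MSE and the mean energy $O(\varepsilon_N)$. The levels and epochs below achieve this without losing logarithmic factors.

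### 3.2 The procedure

Fix an integer $n\ge2$, and set

$$a=\frac1{8\log n},\qquad n_k=\lfloor n2^{-k}\rfloor,\qquad m_k=\Big\lfloor\Big(\frac{an_k}{800}\Big)^{1/4}\Big\rfloor,\qquad k\ge1.$$

If $m_1=0$, take a single step with $s_1=1$. Otherwise let $K$ be the last index with $m_K\ge1$, write $\beta_i=\log|Y_i|^2$, and run the following search. It moves down through *levels* $j\ge1$. A *visit* to level $j$ consists of one entry step followed by proportional steps.

- *Entry step.* Use $s_i=e^{-j^2}$. The search **fails** if $|\beta_i+j^2|\ge\sqrt j$.
- *Proportional step.* Use $s_i=a|Y_{i-1}|^2$. The step is *regular* if $|Y_i-Y_{i-1}|\le|Y_{i-1}|/2$, and the search **fails** if it is not. After a regular step:
  - if $\beta_i\le-2j^2-j$, the search **succeeds**;
  - if $\beta_i\ge-(j-1)^2$, level $j$ is *passed* and a visit to level $j-1$ follows, except that passing level 1 is a **failure**;
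  - otherwise another proportional step follows.
- *Epochs.* Epoch 1 consists of the first $n_1$ steps, epoch 2 of the next $n_2$ steps, and so on. If the first step of epoch $k$ would be taken at a level above $m_k$, begin a visit to level $m_k$ instead. We call this a *reset*. The search starts with a reset to level $m_1$.
- *Cutoff.* A search that has not otherwise ended **fails** when $t_i\ge1$ or when epoch $K$ is completed.
- *Termination.* After success, transmit nothing more. After failure, take one last step with energy $1$.

Since $\sum_{k\le K}n_k<n$, the procedure uses at most $n$ steps.

**Theorem 3.1.** *There is an absolute constant $C_0\ge1$ such that, for every $n\ge2$, the procedure satisfies $0<T\le3$ and*

$$\sup_{|\vartheta|\le1}\mathbb E_\vartheta\Big[\frac{|Y_n|^2}{T^2}+T\Big]\le C_0\,\varepsilon_n .$$

*Proof.* See Appendix 8. □

In the omniscient case $\vartheta=0$. Take $n=N$. The scale $b=\mathrm{SNR}_0/(C_0\varepsilon_N)$ meets the average constraint and gives $\mathrm{MSE}\times\mathrm{SNR}_0\le C_0^2\varepsilon_N^2$. The scale $b=\mathrm{SNR}_0/3$ meets the strict constraint and gives $\mathrm{MSE}\times\mathrm{SNR}_0\le3C_0\varepsilon_N$.

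## 4 Converse for Omniscient Strategies

Fix $\theta$ and any design. Let $B$ be a complex Brownian motion with $\mathbb E|B_t|^2=t$. We can realize the experiment so that $W_i=B_{t_i}$. To do so, include the seed and all auxiliary noise in the initial $\sigma$-field, and generate the component of $\mathbf n_i$ along $\mathbf H\mathbf x_i$ from $B_{t_i}-B_{t_{i-1}}$. Since $t_i$ is known at time $t_{i-1}$, it is a stopping time, and the strong Markov property gives the required law.

Define the *depth* of the design by

$$\Delta=\mathbb E\log_+\frac{T}{|B_T|^2}.$$

It measures how far the final noise has been pushed below its usual size, and it is invariant under Brownian scaling. The first lemma shows that a large gain requires a large depth. The second limits the depth attainable in $N$ steps.

**Lemma 4.1.** *There are absolute constants $c,\omega>0$ such that every stopping time $0<T<\infty$ of finite depth satisfies*

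$$\mathbb P\big(|B_T|\ge T/3\ \text{ or }\ T>\omega\big)\ge\frac{c}{1+\Delta}.$$

**Lemma 4.2.** *For $N\ge2$, every $N$-step design satisfies $1+\Delta\le C/\varepsilon_N$. A fixed-schedule design satisfies $\Delta\le1+\log N$.*

The proofs are in Appendices 9 and 10.

**Theorem 4.3.** *Let $N\ge2$. At every $\theta\in\Theta$, every $N$-step design satisfies*

$$\mathrm{MSE}(\theta)\times\mathrm{SNR}_0\ge\begin{cases}c\,\varepsilon_N^2&\text{under the average constraint,}\\ c\,\varepsilon_N&\text{under the strict constraint.}\end{cases}$$

*For fixed-schedule designs, the bounds improve to $c/\log^2N$ and $c/\log N$, respectively.*

*Proof.* For $b>0$, apply Lemma 4.1 to the Brownian motion $\sqrt b\,B_{t/b}$ and its stopping time $bT$. Markov's inequality gives

$$\frac{c}{1+\Delta}\le\frac{9\,\mathrm{MSE}}{b}+\mathbb P(bT>\omega).$$

Under the average constraint, the last term is at most $b\,\mathrm{SNR}_0/\omega$. Minimizing over $b$ yields $\mathrm{MSE}\times\mathrm{SNR}_0\ge c/(1+\Delta)^2$. Under the strict constraint, the last term vanishes for $b=\omega/\mathrm{SNR}_0$, so $\mathrm{MSE}\times\mathrm{SNR}_0\ge c/(1+\Delta)$. Now apply Lemma 4.2. □

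The design of Section 3 is therefore optimal up to a constant factor. Under the average constraint it reduces the MSE by a factor of order $N/\log N$, while no fixed schedule can reduce it by more than $C\log^2N$.

## 5 Parameter Independent $N$-step Design

### 5.1 Optimal performance

When $r>0$, one design must work throughout $\Theta$. This imposes a second limit, which does not depend on $N$.

**Proposition 5.1.** *For any design satisfying the average constraint and any estimator $\hat\theta$,*

$$\mathrm{SNR}_0\sup_{\theta\in\Theta}\mathbb E_\theta|\hat\theta-\theta|^2\ge\begin{cases}\kappa/(\kappa+6)&\text{if }\Theta\text{ is a disc,}\\ \kappa/(2\kappa+10)&\text{if }\Theta\text{ is a segment.}\end{cases}$$

The proof is in Appendix 11. Our main theorem shows that this limit and Theorem 4.3 together determine the optimal order.

**Theorem 5.2.** *In the scalar model (1), let $\Theta$ be any disc or segment of radius $r\ge0$, and let $\kappa=r^2\mathrm{SNR}_0$. For all $N\ge2$,*

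$$\mathcal G_N^{\rm av}(\Theta)\asymp\min\Big\{1,\ \frac{\log N}{N}+\kappa\Big\},\qquad \mathcal G_N^{\rm st}(\Theta)\asymp\min\Big\{1,\ \sqrt{\frac{\log N}{N}}+\kappa\Big\},$$

*with absolute implied constants.*

*Proof.* Both bounds in Proposition 5.1 are at least $\min\{1,\kappa\}/12$. Together with Theorem 4.3, this proves the lower bounds.

For the upper bounds, run the procedure with $n\le N$ steps at a scale $b$ such that $br^2\le1$. Then $|\vartheta|\le1$ on $\Theta$. By (4) and Theorem 3.1,

$$\mathrm{SNR}_0\times\mathrm{MSE}(\theta)\le\frac{2C_0\varepsilon_n\mathrm{SNR}_0}{b}+2\kappa,\qquad\theta\in\Theta.\tag{5}$$

*Strict constraint.* By (3) we may assume $\kappa\le3$. Take $n=N$ and $b=\mathrm{SNR}_0/3$. Then $bT\le\mathrm{SNR}_0$ and $br^2\le1$, and the right side of (5) is $6C_0\varepsilon_N+2\kappa$.

*Average constraint.* By (3) we may assume $N\ge3$ and $\kappa\le\varepsilon_3^2$. Let $n$ be the largest integer in $[3,N]$ with $\varepsilon_n^2\ge\kappa$. Since $\varepsilon_n^2\le2\varepsilon_{n+1}^2$, we have $\varepsilon_n^2\le\max\{\varepsilon_N^2,2\kappa\}$. Take $b=\mathrm{SNR}_0/(C_0\varepsilon_n)$. Then $br^2=\kappa/(C_0\varepsilon_n)\le1$, and Theorem 3.1 gives $b\,\mathbb E_\vartheta T\le\mathrm{SNR}_0$ throughout $\Theta$. The right side of (5) is $2C_0^2\varepsilon_n^2+2\kappa\le C(\varepsilon_N^2+\kappa)$.

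In both cases, combining the bound with (3) completes the proof. □

### 5.2 Achievability of omniscient performance

By Theorem 5.2, a parameter independent $N$-step design can match the order of the best omniscient $N$-step design under the average constraint if and only if $\kappa=O((\log N)/N)$. No repetition of the experiment is needed in that range.

The proof of [1, Theorem 7.1] claims that omniscient performance can be approached uniformly on any bounded real interval, by averaging many independent low-energy estimates. Its equation (159), like (127), omits the cross terms in the MSE of that average. For $R$ independent copies with common bias $\mu$ and variance $v$, the MSE of the average is $|\mu|^2+v/R$. The omission is thus valid only for unbiased estimates, and unbiasedness is not guaranteed when the guess is wrong.

Proposition 5.1 shows that a restriction is unavoidable. A uniform gain of 5dB, as reported for the omniscient 50-step design in [1], is impossible on a segment with $\kappa\ge9$, because $9/28>10^{-1/2}$. On a disc with $\kappa\ge14$, even the two-step value $0.68$ is unattainable. These conclusions hold for every estimator and every number of steps.

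## 6 Adaptive Design for Vector Parameters

Consider the trace criterion in the setting of [1, Section 8.2.1]:

$$\mathbf y_i=\alpha_i\mathbf U\boldsymbol\theta+\mathbf n_i,\qquad\boldsymbol\theta\in\mathbb C^M.$$

Here $\mathbf U$ is fixed and has orthonormal columns, and the scalar amplitudes $\alpha_i\geq0$ are adaptive. Put $T=\sum_i\alpha_i^2/\sigma^2$, and assume $T>0$ and $\mathbb ET<\infty$. As in Section 4, the ML error is $\mathbf B_T/T$, where $\mathbf B$ has $M$ independent complex Brownian coordinates. The trace MSE, relative to a non-adaptive design of the same mean energy, is

$$\rho=\frac1M\,\mathbb E\big[\|\mathbf B_T\|^2/T^2\big]\,\mathbb ET.$$

**Proposition 6.1.** *For any number of steps, including for omniscient designs, $\rho\ge1/(8e^2)$ if $M=2$, and $\rho\ge1-2/M$ if $M\ge3$.*

*Proof.* Let $M=2$. By time inversion, the probability that $\|\mathbf B_t\|>t$ for all $t\in(0,1]$ equals the probability that $\mathbf B$ avoids the unit ball from time 1 onward. In four real dimensions this is

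$$\mathbb E(1-\|\mathbf B_1\|^{-2})_+=\int_1^\infty(x-1)e^{-x}\,dx=e^{-1}.$$

On this event $\|\mathbf B_T\|^2/T^2+T\ge1$. By scaling, $b^{-1}\mathbb E[\|\mathbf B_T\|^2/T^2]+b\,\mathbb ET\ge e^{-1}$ for all $b>0$. Minimizing over $b$ gives the first bound.

Let $M\ge3$ and $R_t=\|\mathbf B_t\|^2$. The generator of $(t,R_t)$ is $\partial_t+R\,\partial_R^2+M\partial_R$. Applied to $t^2/(R+\epsilon)$ with $\epsilon>0$, it gives at most

$$2v-(M-2)v^2\le\frac1{M-2},\qquad v=\frac{t}{R+\epsilon}.$$

Itô's formula, localization and Fatou's lemma, followed by $\epsilon\downarrow0$, give $\mathbb E[T^2/R_T]\le\mathbb ET/(M-2)$. By Jensen's inequality, $\mathbb E[R_T/T^2]\ge(M-2)/\mathbb ET$. □

This gives a bound, uniform in $N$, for the disappearance of the gain as $M\to\infty$ that [1, Theorem 8.4] discusses for two steps. If the coordinates can instead be probed separately, as in the channel estimation and scattering examples of [1], the scalar design can be applied to each coordinate in turn.

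## 7 Conclusions

For ML estimation of one complex parameter, the optimal omniscient MSE relative to non-adaptive design is of order $(\log N)/N$ under an average energy constraint and $\sqrt{(\log N)/N}$ under a strict one. These rates require adapting the amplitudes, since adapting only the stopping step gives at most a polylogarithmic factor. Uncertainty of radius $r$ adds a term of order $r^2\mathrm{SNR}_0$, up to the non-adaptive level. The exact asymptotic constants remain open.

## 8 Appendix: Proof of Theorem 3.1

The case $m_1=0$ occurs for only finitely many $n$ and is absorbed in $C_0$. Assume $m_1\ge1$. Let $\tau$ be the last step of the search, and let $\Phi$ be the event of failure. In Sections 8.1–8.4 we take $\vartheta=0$.

### 8.1 Properties of single steps

**Lemma 8.1.** *Suppose step $i\le\tau$ is taken at level $j$.*

*(a) If it is a proportional step, then $-2j^2-j<\beta_{i-1}<-(j-1)^2$.*

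*(b) If it is an entry step, then $|Y_{i-1}|^2\le e^{1-j^2}$. Unless it is a reset, also $|Y_{i-1}|^2\ge e^{-j^2}$.*

*Proof.* Part (a) follows from the rules, since $\sqrt j\le2j-1$. A regular step raises $\beta$ by at most $2\log(3/2)<1$. So passing level $j+1$ leaves $\beta$ in $[-j^2,1-j^2]$. At a reset, either $Y_{i-1}=0$ or the bounds for a higher level apply, and these imply $|Y_{i-1}|^2\le e^{1-j^2}$. □

This lemma holds pathwise, for every $\vartheta$. It gives

$$|Y_{i-1}|\le1\quad\text{and}\quad s_i\le1\qquad(i\le\tau).\tag{6}$$

The cutoff then ensures $t_\tau\le2$ and $T\le3$.

At an entry step to level $j$, the conditional mean of $|Y_i|^2$ is at most $(e+1)e^{-j^2}$. The conditional density of $Y_i$ is at most $e^{j^2}/\pi$. Using Markov's inequality for the upper tail and the density bound for the lower tail,

$$\mathbb P_0\big(|\beta_i+j^2|\ge\sqrt j\mid\text{past}\big)\le5e^{-\sqrt j}.\tag{7}$$

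At a proportional step, $z=(Y_i-Y_{i-1})/Y_{i-1}$ is conditionally $\mathcal{CN}(0,a)$. The step is irregular with probability $e^{-1/(4a)}=n^{-2}$. Since $1/(4a)\ge1$,

$$\mathbb E\big[|z|^2I(|z|\le\tfrac12)\big]\ge a(1-2/e)\ge a/4.\tag{8}$$

Set $\eta_i=\beta_i-\beta_{i-1}=\log|1+z|^2$ at regular proportional steps, and $\eta_i=0$ at all other steps. For $0\le u<1$,

$$\log|1+ue^{\mathrm i\phi}|^2=2\sum_{l\ge1}(-1)^{l-1}\frac{u^l\cos l\phi}{l}.$$

For uniform $\phi$, this has mean zero and mean square at least $2u^2$. Hence at every proportional step,

$$|\eta_i|<2,\qquad\mathbb E_0[\eta_i\mid\text{past}]=0,\qquad\mathbb E_0[\eta_i^2\mid\text{past}]\ge a/2.\tag{9}$$

### 8.2 One visit

**Lemma 8.2.** *Given the history before a visit to level $j$, the level is passed with probability at most*

$$p_j=\frac{j^2+j+\sqrt j+2}{j^2+3j+1},$$

*and the mean energy of the visit is at most $26e^{-(j-1)^2}$. If the search succeeds during the visit, then $|Y_\tau|^2/t_\tau^2\le e^{-j}$.*

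*Proof.* Condition on an entry step that does not fail. Start from the resulting value of $\beta$, which is below $-j^2+\sqrt j$, and add the $\eta_i$ until the visit ends for any reason. By (9) and Lemma 8.1(a), this is a martingale with boundedly many steps that stays above $-2j^2-j-2$. If the level is passed, its final value is at least $-(j-1)^2$. Markov's inequality, applied to its height above $-2j^2-j-2$, gives the bound $p_j$.

Next, sum $(Y_i-Y_{i-1})I(\text{step }i\text{ is regular})$ over the proportional steps of the visit. By symmetry this is a martingale. By Lemma 8.1(a), its modulus is at most $\frac52e^{-(j-1)^2/2}$. By (8), its increments have conditional second moments at least $s_i/4$. The proportional steps therefore use mean energy at most $25e^{-(j-1)^2}$. The entry step uses $e^{-j^2}$.

At a success, $t_\tau\ge e^{-j^2}$ and $|Y_\tau|^2\le e^{-2j^2-j}$, which gives the last claim. □

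Since $p_j=1-2/j+O(j^{-3/2})$,

$$\prod_{l=j+1}^{m}p_l\le C\,\frac{(j+1)^2}{m^2}\qquad(m\geq 1,\ 0\le j\le m).\tag{10}$$

### 8.3 One epoch

**Lemma 8.3.** *Given any history in which the search is running at the start of epoch $k\le K$, the probability that it takes all $n_k$ steps of that epoch is at most $1/4$.*

*Proof.* Write $m=m_k$. All steps of the epoch are at levels at most $m$. Levels only decrease, so there are at most $m$ entry steps. Only the first step of the epoch can be a reset.

Let $H$ be the running sum of the $\eta_i$ within the epoch. Just before any proportional step, $\beta\in(-3m^2,0)$. Between the first proportional step and any later one, all proportional steps were regular, and each entry step changed $\beta$ by at most $1+\sqrt m\le2m$ in absolute value, by Lemma 8.1(b). Thus $|H|\le3m^2+2m^2$ before every proportional step, and $|H|\le7m^2$ throughout.

Let $\nu$ be the number of proportional steps in the epoch. By (9), its conditional mean is at most

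$$\frac2a\cdot49m^4\le\frac{98}{800}\,n_k.$$

If all $n_k$ steps are taken, then $\nu\ge n_k-m\ge n_k/2$. By Markov's inequality, this has probability at most $196/800<1/4$. □

### 8.4 Total cost at $\vartheta=0$

For $j\geq 1$, let $q_j$ be the probability that level $j$ is visited. Let $q_0$ be the probability that level 1 is passed. On the event defining $q_j$, consider the last reset up to that moment. It occurred at the start of some epoch $k$ with $m_k\ge j$, and the levels $m_k,\dots,j+1$ were then all passed.

By Lemma 8.3, epoch $k$ is reached with probability at most $4^{1-k}$. For $k\le K$, the definition of $m_k$ gives $m_k^{-2}\le C2^{k/2}\varepsilon_n$. Lemma 8.2, (10) and a union bound yield

$$q_j\le C(j+1)^2\sum_{k\le K}4^{1-k}m_k^{-2}\le C(j+1)^2\varepsilon_n.\tag{11}$$

Each level is visited at most once. Lemma 8.2 therefore gives

$$\mathbb E_0t_\tau+\mathbb E_0\Big[\frac{|Y_\tau|^2}{t_\tau^2}I(\Phi^c)\Big]\le\sum_{j\ge1}q_j\big(26e^{-(j-1)^2}+e^{-j}\big)\le C\varepsilon_n.\tag{12}$$

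There are five causes of failure, with the following probabilities.

1. A failed entry step: at most $5\sum_jq_je^{-\sqrt j}\le C\varepsilon_n$, by (7) and (11).
2. An irregular step: at most $n\cdot n^{-2}\le\varepsilon_n$.
3. Passing level 1: $q_0\le C\varepsilon_n$.
4. Reaching $t_i\ge1$: at most $\mathbb E_0t_\tau\le C\varepsilon_n$.
5. Completing epoch $K$: at most $4^{-K}$. Since $m_{K+1}=0$, we have $n2^{-K-1}<800/a+1$, so $4^{-K}\le2^{-K}\le C\varepsilon_n^2$.

Consequently,

$$\mathbb P_0(\Phi)\le C\varepsilon_n.\tag{13}$$

### 8.5 Extension to $|\vartheta|\le1$

The likelihood ratio of $\mathbb P_\vartheta$ to $\mathbb P_0$ after step $i$ is

$$\Lambda_i=\exp\big(2\operatorname{Re}(\bar\vartheta Y_i)-|\vartheta|^2t_i\big)\le e^{2|Y_i|}.$$

The variable $s_iI(i\le\tau)$ is determined before step $i$. By (6),

$$\mathbb E_\vartheta t_\tau=\sum_i\mathbb E_0\big[\Lambda_{i-1}s_iI(i\le\tau)\big]\le e^2\,\mathbb E_0t_\tau.$$

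On $\Phi^c$ we have $|Y_\tau|\le1$, so $\Lambda_\tau\le e^2$. Thus the left side of (12), computed under $\mathbb P_\vartheta$, is still at most $C\varepsilon_n$.

Under $\mathbb P_0$, (6) gives $|Y_\tau|\le1+|Z_\tau|$, and $|Y_\tau|>2$ requires $s_\tau|Z_\tau|^2>1$. Hence

$$\begin{aligned}\mathbb P_\vartheta(\Phi)&\le e^4\,\mathbb P_0(\Phi)+\sum_i\mathbb E_0\big[I(i\le\tau)\,s_i|Z_i|^2e^{2+2|Z_i|}\big]\\&\le e^4\,\mathbb P_0(\Phi)+C\,\mathbb E_0t_\tau\le C\varepsilon_n,\end{aligned}$$

by (12) and (13).

Finally, $T=t_\tau+I(\Phi)$. On $\Phi$ we have $T\ge1$ and $Y_n/T=\vartheta+(W_\tau+Z_{\tau+1})/T$. Since $\mathbb E_\vartheta|W_\tau|^2=\mathbb E_\vartheta t_\tau$,

$$\mathbb E_\vartheta\Big[\frac{|Y_n|^2}{T^2}I(\Phi)\Big]\le4\,\mathbb P_\vartheta(\Phi)+2\,\mathbb E_\vartheta t_\tau\le C\varepsilon_n.$$

Adding these bounds proves the theorem. □

## 9 Appendix: Proof of Lemma 4.1

Let $p$ be the probability in the lemma, and let $(\mathcal F_t)$ be the underlying filtration. Define

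$$\zeta_k=\inf\{t:|B_t|^2=e^{-k}\}.$$

Then $\zeta_k<\zeta_{k-1}$ and $\mathbb E\zeta_k=e^{-k}$. For $k\ge21$, let $A_k$ be the event that

$$\zeta_{k-1}-\zeta_k\le k^2e^{-k}\qquad\text{and}\qquad|B_t|^2>k^4e^{-2k}\ \text{ for all }t\in[\zeta_k,\zeta_{k-1}].$$

Markov's inequality and the harmonicity of $\log|z|$ in an annulus give

$$\mathbb P(A_k^c\mid\mathcal F_{\zeta_k})\le\frac{e-1}{k^2}+\frac1{k+1-4\log k}.$$

The right side is below $1/4$ and equals $1/k+O(k^{-2}\log k)$.

Choose $\omega>0$ with $\mathbb P(\zeta_{20}-\zeta_{21}\le\omega)\le1/2$, and add the requirement $\zeta_{20}-\zeta_{21}>\omega$ to $A_{21}$. By rotational invariance, this increment is independent of $\mathcal F_{\zeta_{21}}$. So the modified event has conditional probability at least $1/4$. Since $A_k\in\mathcal F_{\zeta_{k-1}}$, successive conditioning gives

$$\mathbb P\Big(\bigcap_{k=21}^LA_k\ \Big|\ \mathcal F_{\zeta_L}\Big)\ge\frac{c_1}{L}\qquad(L\ge21),\tag{14}$$

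with $c_1>0$ absolute.

Take $L=\max\{21,\lceil8\Delta\rceil\}$. The event $\{\zeta_L\le L^2e^{-L}\}$ has probability at least $1-L^{-2}$. Split it into $D_1$, where $T\le\zeta_L$, and $D_2$, where $T>\zeta_L$. Both belong to $\mathcal F_{\zeta_L}$.

*Early stopping.* On $D_1$, if $\log_+(T/|B_T|^2)\le L-2\log L$, then $|B_T|^2/T^2\ge L^2e^{-L}/T\ge1$. Since $L-2\log L\ge L/2$,

$$\mathbb P(D_1)\le p+2\Delta/L\le p+1/4.$$

*Late stopping.* On $D_2\cap\bigcap_{k=21}^LA_k$, for $21\le k\le L$,

$$\zeta_{k-1}\le L^2e^{-L}+\sum_{l=k}^Ll^2e^{-l}\le3k^2e^{-k}.$$

Hence $|B_t|\ge t/3$ throughout $[\zeta_L,\zeta_{20}]$. Either $T$ lies in this interval or $T>\zeta_{20}>\omega$. By (14), $p\ge c_1\mathbb P(D_2)/L$.

Combining the two cases gives $3/4-L^{-2}\le p\,(1+L/c_1)$, which proves the lemma. □

## 10 Appendix: Proof of Lemma 4.2

For a fixed schedule, $T$ belongs to a deterministic set of at most $N$ positive times. At each such time $t$, the variable $|B_t|^2/t$ is exponential with mean one. Thus $\mathbb P(\log(T/|B_T|^2)>v)\le\min\{1,Ne^{-v}\}$. Integrating over $v>0$ gives $\Delta\le1+\log N$.

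For general designs we construct a potential whose mean grows by at most a constant per step.

### 10.1 Logarithmic increments

Let $Z\sim\mathcal{CN}(0,1)$ and $\xi_a=\log|1+\sqrt aZ|^2$, where now $a>0$ is arbitrary.

**Lemma 10.1.** *We have $\mathbb E\xi_a\ge\frac23e^{-2/a}$. For $a\le6$, we also have $\mathbb E|\xi_a|^3\le Ca^{3/2}$.*

*Proof.* By Jensen's formula, the average of $\log|1+z|^2$ over the circle $|z|=u$ is $\log_+u^2$. Hence

$$\mathbb E\xi_a=\mathbb E\log_+(a|Z|^2)\ge(\log2)\,e^{-2/a}.$$

For $|z|\le1/2$ we have $\big|\log|1+z|^2\big|\le4|z|$, so this region contributes at most $Ca^{3/2}$ to the third moment. For $|z|>1/2$ and $a\le6$, we have $|z|^2/a\ge1/(8a)+|z|^2/12$. This region contributes at most

$$\frac{e^{-1/(8a)}}{\pi a}\int_{\mathbb C}\big|\log|1+z|^2\big|^3e^{-|z|^2/12}\,dz\le Ca^{3/2}.\qquad\square$$

### 10.2 The potential

Define $F$ by $F(x)=0$ for $x\le0$, $F'(0)=0$, and $F''(x)=\log(1+x)$ for $x\ge0$. Then $F$ is convex and nondecreasing, and $F''$ is 1-Lipschitz on $\mathbb R$. For $x\ge0$, write $\ell=\log(1+x)$. Concavity of the logarithm and Taylor's theorem give

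$$\frac{x\ell}2\le F'(x)\le x\ell,\qquad F(x+\delta)-F(x)\le F'(x)\delta+\frac{\ell\delta^2}2+\frac{|\delta|^3}6.\tag{15}$$

Let $V_i=\log\big(t_i/(6|W_i|^2)\big)$ if $t_i>0$, and $V_i=0$ otherwise. When $t_i>0$, we have $W_i\ne0$ almost surely.

**Lemma 10.2.** *For every design, $\mathbb E[F(V_i)\mid\text{past}]\le F(V_{i-1})+C$.*

*Proof.* We may assume $s_i>0$. Put $x=\max(V_{i-1},0)$, so that $F(V_{i-1})=F(x)$. If $t_{i-1}>0$, set $a=s_i/|W_{i-1}|^2$. After a rotation of $Z_i$,

$$\frac{t_i}{|W_i|^2}=\frac{t_{i-1}/|W_{i-1}|^2+a}{|1+\sqrt aZ|^2}.$$

Therefore $V_i\le x+\delta$, where $\delta=\log(1+ae^{-x}/6)-\xi_a$.

*Case 1: $t_{i-1}>0$ and $a\le6$.* By Lemma 10.1,

$$\mathbb E\delta\le e^{-x}-\tfrac23e^{-2/a},\qquad\mathbb E\delta^2\le Ca,\qquad\mathbb E|\delta|^3\le C.$$

Since $x\ell e^{-x}$ is bounded, (15) gives

$$\mathbb EF(x+\delta)-F(x)\le C+\ell\Big(Ca-\frac x3e^{-2/a}\Big).$$

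If $a\ell\le4$, this is bounded above by a constant. Otherwise $e^{-2/a}\ge e^{-\ell/2}=(1+x)^{-1/2}$. The last term is then at most $\ell\big(6C-x/(3\sqrt{1+x})\big)$, which is bounded above on $x\ge0$.

*Case 2: $t_{i-1}>0$ and $a>6$.* Here

$$\delta=\log\Big(\frac1a+\frac{e^{-x}}6\Big)-\log|a^{-1/2}+Z|^2\le-\log3-\log|a^{-1/2}+Z|^2.$$

The density of $Z$ is at most $1/\pi$, so $\mathbb P(|a^{-1/2}+Z|^2\le v)\le v$. Hence $\delta$ is stochastically dominated by $\delta^*=X-\log3$, where $X$ is exponential with mean one. Since $\mathbb E\delta^*<0$, monotonicity of $F$ and (15) give

$$\mathbb EF(x+\delta)-F(x)\le-(\log3-1)\frac{x\ell}2+C\ell+C\le C.$$

*Case 3: $t_{i-1}=0$.* Then $V_i=-\log(6|Z_i|^2)$, and $\mathbb EF(V_i)$ is a finite absolute constant. □

Summing over the steps gives $\mathbb EF(V_N)\le CN$. Let $u=\mathbb E\max(V_N,0)$. By Jensen's inequality and (15),

$$CN\ge F(u)\ge\frac u2F'\Big(\frac u2\Big)\ge\frac{u^2}8\log\Big(1+\frac u2\Big).$$

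If $u\ge N^{1/4}$, this implies $u\le C\sqrt{N/\log N}$. The same bound is immediate if $u<N^{1/4}$. Since $\Delta\le u+\log6$, Lemma 4.2 follows. □

## 11 Appendix: Proof of Proposition 5.1

We follow the van Trees argument [8]. We may assume that $r>0$ and that the worst-case MSE is finite. After a translation and rotation, $\Theta$ is the centered ball of radius $r$ in $\mathbb R^d$, with $d=2$ for a disc and $d=1$ for a segment. If $d=1$, replace $\hat\theta$ by its real part, which does not increase the error.

Give $\theta$ the prior density $g(\theta)\propto(1-|\theta|^2/r^2)^2$ on $\Theta$. Direct integration shows that its Fisher information $J=\int|\nabla g|^2/g$ equals $24/r^2$ for $d=2$ and $10/r^2$ for $d=1$.

The design does not depend on $\theta$, so the likelihood relative to $\theta=0$ is

$$\Lambda(\theta)=\exp\big(2\operatorname{Re}(\bar\theta Y_N)-|\theta|^2T\big).$$

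Its score is $2W_N$ for $d=2$ and $2\operatorname{Re}W_N$ for $d=1$. By (2), the score has mean zero and second moment $2d\,\mathbb E_\theta T\le2d\,\mathrm{SNR}_0$. Under the joint law of the parameter and the data, therefore,

$$\mathbb E|\nabla\log(g\Lambda)|^2\le2d\,\mathrm{SNR}_0+J.$$

Since $g$ vanishes on the boundary of $\Theta$, integration by parts in $\theta$ gives

$$\mathbb E\big[(\hat\theta-\theta)\cdot\nabla\log(g\Lambda)\big]=d.$$

By the Cauchy–Schwarz inequality, $\mathbb E|\hat\theta-\theta|^2\ge d^2/(2d\,\mathrm{SNR}_0+J)$. The worst-case MSE is at least this average, and multiplying by $\mathrm{SNR}_0$ gives both bounds. □
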